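# Componentwise Superlinear Convergence of Primal-Dual Interior Point Algorithms in the Original Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The final phase of a primal-dual interior point algorithm is studied near a nondegenerate solution of a nonlinear program. In this phase the barrier parameter is small and each update $\mu_{k+1}=\kappa\mu_k^\tau$, $1<\tau<2$, is followed by one full Newton step. A component of the iterates is known to converge Q-superlinearly if the same component of the limiting tangent to the central path is nonzero. The other components are analyzed here. Suppose that the data are analytic and that a component of the central path approaches its limit like $\mu^r$. If $1/\tau+1/r>1$, that component of the iterates converges with Q-order $\tau$ from every nearby starting point, provided that $\tau$ avoids a discrete set of irrational numbers, which is empty for $r\le2$. The threshold is sharp. Whenever $1/\tau+1/r\le1$ and $\kappa=1$, there is a problem in two variables for which the error in such a component increases infinitely often, for a residual set of starting points. For polynomial data this behavior has measure zero. Except for countably many pairs $(\tau,\kappa)$, every component that is not constant along the central path converges with Q-order $\tau$ from almost every nearby starting point.

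**Keywords:** primal-dual interior point method, componentwise Q-superlinear convergence, central path, valuation.

## 1 Introduction

Our subject is the speed at which individual variables and multipliers converge during the last iterations of a primal-dual interior point algorithm. The problem to be solved is

$$\text{NLP}\equiv\begin{cases}\min & f(x)\\ \text{s.t.} & Ax=b\\ & c(x)\ge0,\end{cases}\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^p$ and $A\in\mathbb R^{m\times n}$. A nondegenerate primal-dual solution $w^*$ is the endpoint of a central path $w(\mu)$, which the algorithm follows as the barrier parameter $\mu$ decreases [8]. Close to $w^*$, one Newton step for each value of $\mu$ suffices [3, 10], even under the superlinear rule

$$\mu_{k+1}=\kappa\mu_k^\tau,\qquad\kappa>0,\quad1<\tau<2.\tag{1.2}$$

Gould, Orban, Sartenaer and Toint [10] obtained the expansion

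$$w_{k+1}=w^*+\mu_k\dot w(0)+o(\mu_k)\tag{1.3}$$

and deduced from it that convergence is Q-superlinear componentwise. For the $i$-th component, this deduction needs $[\dot w(0)]_i\ne0$. In the discussion preceding [10, Corollary 8], that condition is arranged by a change of coordinates. Such a change mixes the components, so it gives no information on a variable or multiplier of the original model for which $[\dot w(0)]_i=0$.

The analysis has since been extended to nonlinear equations [11] and to manifolds [13]. Tangency of the iterates to the central path has been proved for more general parameter sequences and for inexact steps [1, 2]. Heeman and Forsgren [12] treat extrapolation of any order, and their two-sided componentwise estimate [12, Lemma 3.1] again requires $[\dot w(0)]_i\ne0$. To our knowledge, no Q-rate has been established for the remaining components.

We ask whether these components also converge superlinearly. The answer depends on the order $r$ to which $[w(\mu)-w^*]_i$ vanishes at $\mu=0$, the known case being $r=1$. For a small initial barrier parameter and starting points near $w^*$, we prove the following.

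1. For analytic data, the component has Q-order $\tau$ from *every* starting point if
$$\frac1\tau+\frac1r>1.\tag{1.4}$$
When $r\ge3$, a discrete set of irrational values of $\tau$ is excluded (Theorem 4).
2. Condition (1.4) cannot be weakened, even to allow equality. For every pair $(r,\tau)$ that violates it, there is a polynomial problem in two variables on which, with $\kappa=1$, the error is not even eventually decreasing, for a *residual* set of starting points (Theorem 5).
3. For polynomial data and all but countably many pairs $(\tau,\kappa)$, every component with $r<\infty$ has Q-order $\tau$ from *almost every* starting point, whether or not (1.4) holds (Theorem 10).

The threshold reflects a competition between two terms in the error at $w_{k+1}$. Barring cancellation, the central path contributes a term of order at least $\mu_{k-1}^r$, that is $\mu_k^{r/\tau}$. The starting point may contribute an oscillating term of size roughly $\mu_0\mu_1\cdots\mu_{k-1}$, or $\mu_k^{1/(\tau-1)}$. Condition (1.4) says that the first exponent is the smaller.

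The third result is the hardest, because it needs a lower bound on an error that can change sign. We attach an invariant valuation to the iteration and use plurisubharmonic functions to show that it governs almost every orbit. This general strategy is due to Favre and Jonsson [7], who used it for the norm of the iterates of a superattracting map of $\mathbb C^2$ (see also [5, 9]). Their arguments rest on two-dimensional geometry. Ours rests on shadowing and on the inequality $\tau<2$, and applies in any dimension.

Notation and assumptions are fixed in §2, and §3 collects preliminary facts. The iteration is stated in §4. The first two results are proved in §5 and the third in §6. We draw consequences for the choice of $\tau$ in §7 and list what remains open in §8.

## 2 Notation and assumptions

### 2.1 Notation

The symbols $\mathcal O$, $o$, $\Omega$ and $\Theta$ have their usual meanings. The norm is Euclidean, $[w]_i$ is the $i$-th component of $w$, and $e$ is the vector of ones. For a vector function, $\nabla$ denotes the Jacobian. The open *complex* ball with center $x$ and radius $\eta$ is $\mathcal B(x,\eta)$, and $\mathcal B(\eta)=\mathcal B(0,\eta)$. A set is *residual* if it contains a countable intersection of dense open sets.

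For $w=(x,y,z)\in\mathbb R^{n+m+p}$, let

$$\Psi(w;\mu)\stackrel{\rm def}{=}\begin{bmatrix}\nabla f(x)+A^Ty-\nabla c(x)^Tz\\ Ax-b\\ \operatorname{diag}(c(x))z-\mu e\end{bmatrix}.\tag{2.1}$$

The Jacobian $\nabla_w\Psi(w)$ does not depend on $\mu$. The Newton map is

$$\Phi(w,\mu)\stackrel{\rm def}{=}w-\nabla_w\Psi(w)^{-1}\Psi(w;\mu).\tag{2.2}$$

A scalar sequence $\varepsilon_k\to0$ has *Q-order* $\tau$ if it is eventually nonzero and $\log|\varepsilon_{k+1}|/\log|\varepsilon_k|\to\tau$. In that case, for each $\sigma<\tau$, we eventually have $|\varepsilon_{k+1}|\le|\varepsilon_k|^\sigma$. In particular, the convergence is Q-superlinear.

### 2.2 Assumptions

Let $w^*=(x^*,y^*,z^*)$ satisfy $\Psi(w^*;0)=0$ and $(c(x^*),z^*)\ge0$. We always assume that

**AS1** the functions $f$ and $c$ are real analytic near $x^*$,

**AS2** the linear independence constraint qualification, the second-order sufficiency condition and strict complementarity hold at $w^*$.

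In §6 we also assume that

**AS3** the functions $f$ and $c_1,\dots,c_p$ are polynomials.

By **AS2**, $\nabla_w\Psi(w^*)$ is nonsingular [8]. The equation $\Psi(w(\mu);\mu)=0$ therefore defines an analytic central path with $w(0)=w^*$. The *contact order* $r_i\ge1$ of the $i$-th component is defined by

$$[w(\mu)-w^*]_i=\chi\mu^{r_i}+\mathcal O(\mu^{r_i+1}),\qquad\chi\ne0,\tag{2.3}$$

with $r_i=\infty$ if the left-hand side vanishes identically.

The affine space $\mathcal W=\{w\mid Ax=b\}$ contains the central path and the values of $\Phi$. Starting points are taken in $\mathcal W$, and "almost every" refers to Lebesgue measure on $\mathcal W$. In the proofs we identify $\mathcal W$ with $\mathbb R^N$, $N=n+p$, by an isometry that sends $w^*$ to $0$. The error

$$h(w)\stackrel{\rm def}{=}[w-w^*]_i$$

in an original component is then a linear form of norm at most one.

## 3 Preliminary results

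The map $\Phi$ is affine in $\mu$ and extends holomorphically in $w$. It satisfies $\Phi(0,0)=0$, $\nabla_w\Phi(0,0)=0$ and $\nabla_\mu\Phi(0,0)=\dot w(0)$. Hence there are $C_0\ge1$ and $\rho\in(0,1/(4C_0)]$ such that $\Phi$ is holomorphic on $\mathcal B(2\rho)\times\mathbb C$ and, for $w\in\mathcal B(\rho)$,

$$\|\Phi(w,\mu)\|\le C_0(\|w\|^2+|\mu|),\qquad\|\nabla_w\Phi(w,\mu)\|\le C_0(\|w\|+|\mu|),\tag{3.1}$$

$$\Phi(w,\mu)=\mu\dot w(0)+\mathcal O(\|w\|^2+|\mu|\,\|w\|).\tag{3.2}$$

Differentiating $\Psi(w(t);t)=0$ also gives

$$\Phi(w(t),\mu)=w(t)+(\mu-t)\dot w(t).\tag{3.3}$$

The following classical facts are needed only in §6. The constant $C_N$ depends on $N$ alone.

**Lemma 1**

*(i) If $\phi\le0$ is plurisubharmonic on $\mathcal B(1)\subset\mathbb C^N$, then $\int_{\mathcal B(1/2)}|\phi|\le C_N|\sup_{\mathcal B(1/4)}\phi|$.*

*(ii) Let $F$ be holomorphic on $\mathcal B(1)$, with $|F|\le1$ and $\sup_{\mathcal B(1/4)}|F|\ge\exp(-E)$. For $\eta\le1/32$, the points of $\mathcal B(1/8)$ within distance $\eta$ of a zero of $F$ form a set of volume at most $C_NE\eta^2$.*

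*(iii) A series of nonpositive plurisubharmonic functions on $\mathcal B(\rho)$ that converges at one point converges at almost every real point.*

*(iv) If $F$ is holomorphic, then $\log\sup_{\mathcal B(x,\eta)}|F|$ is a convex nondecreasing function of $\log\eta$.*

*(v) Let $H:\mathcal B(x,\eta)\subset\mathbb C^d\to\mathbb C^d$ be holomorphic, with first and second derivatives bounded by $C$, and let $|\det\nabla H(x)|\ge\epsilon>0$. There is $C'$, depending only on $C$ and $d$, with the following property. If $\eta\le\epsilon/C'$, then the image of $H$ contains $\mathcal B(H(x),\epsilon\eta/C')$, and $\|x'-x\|\le(C'/\epsilon)\|H(x')-H(x)\|$ on $\mathcal B(x,\eta)$.*

**Proof.** For $x\in\mathcal B(1/4)$ we have $\mathcal B(1/2)\subset\mathcal B(x,3/4)\subset\mathcal B(1)$, so (i) follows from the sub-mean value inequality.

For (ii), apply (i) and integrate against the Laplacian of a cutoff function. This shows that the Riesz measure of $\log|F|$ has mass $\mathcal O(E)$ on $\mathcal B(1/4)$. By Lelong's inequality [4, Chapter III], every ball of radius $\eta$ centered at a zero of $F$ has mass $\Omega(\eta^{2N-2})$. A maximal $2\eta$-separated set of zeros in $\mathcal B(3/16)$ thus has $\mathcal O(E\eta^{2-2N})$ points. The balls of radius $3\eta$ about these points cover the set in question.

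In (iii), the sum is a decreasing limit of plurisubharmonic functions and is not identically $-\infty$, so it is plurisubharmonic. A subharmonic function on a disc that equals $-\infty$ on a real set of positive length is identically $-\infty$ [14, Chapter 3]. The claim follows from Fubini's theorem, applied to one variable at a time.

Part (iv) is Hadamard's three circles theorem on the complex lines through $x$. Part (v) follows from the bound $\|\nabla H(x)^{-1}\|\le C^{d-1}/\epsilon$ and the contraction mapping principle. □

## 4 The algorithm

We analyze the iteration that remains once the inner minimization of [10] is no longer invoked. The index $0$ may stand for any sufficiently late outer iteration.

> **Algorithm 4.1: [Final phase]**
>
> **Initialization.** Constants $\kappa>0$ and $\tau\in(1,2)$, a small $\mu_0>0$ and a point $w_0\in\mathcal W$ with $\|w_0-w^*\|<\rho$ are given.
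>
> **Iteration.** For $k=0,1,\dots$, set $w_{k+1}=\Phi(w_k,\mu_k)$ and $\mu_{k+1}=\kappa\mu_k^\tau$.

We keep the multipliers $y$ produced by the linear system, whereas [10] recomputes them. This has no effect on $x_k$ and $z_k$.

Write $\Phi_{j,k}$ for the map $w_j\mapsto w_k$, and set

$$G_k=\Phi_{0,k},\qquad\mathcal B_k=\mathcal B(\mu_k^{1/2}),\qquad\ell_k=\log(1/\mu_k),\qquad\bar\mu=\kappa^{-1/(\tau-1)}.$$

Rule (1.2), which we also use to define $\mu_{-1}$, gives

$$\mu_{k-j}=\bar\mu\,(\mu_k/\bar\mu)^{\tau^{-j}}.\tag{4.1}$$

In particular, $\frac12\tau^k\ell_0\le\ell_k\le2\tau^k\ell_0$ for small $\mu_0$. The next lemma is a version of (1.3) that holds uniformly for complex starting points.

**Lemma 2** *Under* **AS1**–**AS2***, let $\mu_0$ be small enough. Each map $\Phi(\cdot,\mu_k)$ sends $\mathcal B(\rho)$ into $\mathcal B(\rho/2)$ with Lipschitz constant at most $\frac12$, and*

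$$\Phi(\mathcal B_k,\mu_k)\subset\mathcal B(2C_0\mu_k)\subset\tfrac12\mathcal B_{k+1}.\tag{4.2}$$

*Moreover, there is $k_0$ such that, for all $w_0\in\mathcal B(\rho)$ and $k\ge k_0$,*

$$\|w_k\|\le2C_0\mu_{k-1},\qquad w_{k+1}=\mu_k\dot w(0)+\mathcal O(\mu_{k-1}^2).\tag{4.3}$$

**Proof.** The first two assertions follow from (3.1), since $\mu_k\le\rho^2$ and $\tau<2$. As long as $w_k\notin\mathcal B_k$, (3.1) gives $2C_0\|w_{k+1}\|\le(2C_0\|w_k\|)^2$, and so $2C_0\|w_k\|\le2^{-2^k}$. This bound is eventually below $\mu_k^{1/2}$. Thus $w_k\in\mathcal B_k$ after a number of steps that is bounded independently of $w_0$. Now (4.2) and (3.2) give (4.3). □

**Remark 4.1.** For real $w_0$, (4.3) implies that $\Psi(w_{k+1};\mu_k)=\mathcal O(\mu_k^{2/\tau})$. Each product $c_j(x_{k+1})[z_{k+1}]_j$ is then positive for large $k$, and so are both factors, by strict complementarity. The iterates are therefore eventually strictly feasible, and they meet any residual tolerance of order $\mu_k^{1+\gamma}$ with $1+\gamma<2/\tau$. If $\|w_0-w(\mu_{-1})\|<\mu_{-1}^2$, this is true from the first iteration. ■

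## 5 Local convergence from every starting point

### 5.1 An expansion in the past barrier parameters

Fix a component, with error $h$ and contact order $r$. Define

$$W_0(t_0)=\Phi(0,t_0),\qquad W_J(t_0,\dots,t_J)=\Phi\big(W_{J-1}(t_1,\dots,t_J),t_0\big),$$

and expand $h\circ W_J=\sum_a\chi_at^a$ over the multi-indices $a=(a_0,\dots,a_J)$. Since $\Phi(0,0)=0$, the coefficient $\chi_a$ does not change when $J$ increases. Since $\Phi$ is affine in $\mu$, we have $\chi_a=0$ when $a_0\ge2$.

The *degree* of $a$ is $|a|=\sum_ja_j$, and its *weight* is $\operatorname{wt}(a)=\sum_ja_j\tau^{-j}$. By (4.1), for small $\mu_k$,

$$h\big(W_J(\mu_k,\dots,\mu_{k-J})\big)=\sum_\beta D_{\beta,J}\Big(\frac{\mu_k}{\bar\mu}\Big)^\beta,\qquad D_{\beta,J}\stackrel{\rm def}{=}\sum_{\operatorname{wt}(a)=\beta}\chi_a\bar\mu^{|a|}.\tag{5.1}$$

The series converges absolutely. For fixed $J$, only finitely many multi-indices have weight below a given bound, so the series is asymptotic to its first nonzero term.

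**Lemma 3** *Under* **AS1**–**AS2***, let $\omega_J=\tau^{-1}+\dots+\tau^{-J-1}$. For every $w_0\in\mathcal B(\rho)$, as $k\to\infty$,*

$$w_{k+1}=W_J(\mu_k,\dots,\mu_{k-J})+\mathcal O(\mu_k^{\omega_J}).\tag{5.2}$$

*If $r<2^J$ and $\chi$ is as in (2.3), then*

$$\sum_{|a|=r,\ a_0=0}\chi_a=(1-r)\chi,\qquad\sum_{|a|=r,\ a_0=1}\chi_a=r\chi.\tag{5.3}$$

**Proof.** Compare the iterates with those obtained by restarting from $0$ at index $k-J$. By Lemma 2, both have norm at most $2C_0\mu_{j-1}$ at each index $j\ge k-J$. By (3.1), the step from $j$ to $j+1$ multiplies their distance by $\mathcal O(\mu_{j-1})$. The final distance is $\mathcal O(\mu_{k-J-1}\cdots\mu_{k-1})$, which proves (5.2).

The point $W_{J-1}(t,\dots,t)$ results from $J$ Newton steps for $\Psi(\cdot\,;t)=0$, started at distance $\mathcal O(t)$ from the root. It therefore equals $w(t)+\mathcal O(t^{2^J})$. By (3.3),

$$W_J(t_0,t,\dots,t)=w(t)+(t_0-t)\dot w(t)+\mathcal O(t^{2^J}).$$

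Applying $h$ and comparing the terms of degree $r$ gives (5.3). □

### 5.2 The threshold

As $J$ grows, $\omega_J$ increases to $1/(\tau-1)$. Condition (1.4) is equivalent to $r/\tau<1/(\tau-1)$. For $r\ge3$ and $1<\tau<r/(r-1)$, we may thus define $J(\tau)$ as the least $J$ such that $2^J>r$ and $\omega_J>r/\tau$.

Let $\mathcal E_r$ be the set of *irrational* $\tau$ in this interval for which two distinct multi-indices of length $J(\tau)+1$ have a common weight not exceeding $r/\tau$. Put $\mathcal E_1=\mathcal E_2=\emptyset$. These sets do not depend on the problem.

If $\tau\le\bar\tau<r/(r-1)$, then $J(\tau)\le J(\bar\tau)$, and the entries of such multi-indices are at most $r2^{J(\bar\tau)}$. Only finitely many polynomial equations for $\tau$ arise. Hence $\mathcal E_r$ consists of algebraic numbers and can accumulate only at $r/(r-1)$.

**Theorem 4** *Under* **AS1**–**AS2***, suppose that $r=r_i$ is finite, that $1/\tau+1/r>1$ and that $\tau\notin\mathcal E_r$. There are $\alpha\in[1,1/(\tau-1))$ and $D\ne0$ such that, for every small enough $\mu_0$ and every starting point of Algorithm 4.1,*

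$$[w_{k+1}-w^*]_i=D\mu_k^\alpha(1+o(1)).\tag{5.4}$$

*Consequently, the $i$-th error eventually has constant sign, and*

$$\lim_{k\to\infty}\frac{|[w_{k+1}-w^*]_i|}{|[w_k-w^*]_i|^\tau}=\kappa^\alpha|D|^{1-\tau}.\tag{5.5}$$

**Proof.** For $r=1$, (5.4) follows from (4.3). For $r=2$, note that $w_k=w(\mu_{k-1})+o(\mu_{k-1})$. Then (3.1) and (3.3) give

$$h(w_{k+1})=h\big(\Phi(w(\mu_{k-1}),\mu_k)\big)+o(\mu_{k-1}^2)=-\chi\mu_{k-1}^2(1+o(1)),$$

which is (5.4) with $\alpha=2/\tau$.

Let $r\ge3$. By (5.1) and (5.2), it suffices to find $J$ and $\beta<\omega_J$ with $D_{\beta,J}\ne0$. The least such $\beta$ is then $\alpha$, and $\alpha\ge1$ by (4.3).

Take $J=J(\tau)$. The first identity in (5.3) provides $a$ with $\chi_a\ne0$, $|a|=r$ and $a_0=0$. Its weight is at most $r/\tau<\omega_J$. If $\tau$ is irrational, no other multi-index of this length has the same weight, because $\tau\notin\mathcal E_r$. Hence $D_{\operatorname{wt}(a),J}\ne0$.

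Now let $\tau=q'/q$ in lowest terms. Condition (1.4) reads $(q'-q)(r-1)<q$. Thus $q\ge r$, with equality only if $\tau=1+1/r$. Suppose that some $a$ of degree $r$ has the same weight as some $a'\ne a$, and let $j$ be the first index at which they differ. The rational root theorem shows that $q$ divides $a_j-a_j'$. Also

$$a_j'\tau^{-j}\le\sum_{l\ge j}a_l\tau^{-l}\le r\tau^{-j},$$

and the last inequality is strict unless $a_j=r$. As $a_j'\ne a_j$, this gives $a_j'<r$. Since $a_j\le r\le q$, we must have $q=a_j=r$. A coincidence of weights therefore requires both $\tau=1+1/r$ and $t^a=t_j^r$.

If $\tau\ne1+1/r$, we conclude as in the irrational case. If $\tau=1+1/r$, the second identity in (5.3) provides $a$ with $\chi_a\ne0$, $|a|=r$ and $a_0=1$. Then $t^a$ is not a pure power, so no other multi-index of any length has its weight. That weight is at most $1+(r-1)/\tau<r=1/(\tau-1)$, and so lies below $\omega_J$ for large $J$.

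This proves (5.4), and (5.5) follows from (1.2). □

### 5.3 Sharpness of the threshold

For $r\in\{3,4,\dots\}$ let $\varphi(u)=u^r$, and for $r=\infty$ let $\varphi=0$. Consider

$$\text{P}_r\equiv\begin{cases}\min & 2u+v^2+2\varphi(u)v\\ \text{s.t.} & u+v\ge0,\quad u-v\ge0,\quad1+2v\ge0,\quad1-2v\ge0.\end{cases}\tag{5.6}$$

The point $u=v=0$ with multipliers $z^*=(1,1,0,0)$ satisfies **AS1**–**AS3**. Note that $\text{P}_\infty$ is a convex quadratic program.

**Theorem 5** *In $\mathrm P_r$, the multiplier $[z]_1$ has contact order $r$. Let $\kappa=1$, let $\tau\in(1,2)$ satisfy $1/\tau+1/r\le1$, and let $\mu_0$ be small enough. Write $\varepsilon_k=[z_k]_1-1$. For a residual set of starting points of Algorithm 4.1, and for every $M>0$,*

$$|\varepsilon_{k+1}|>M|\varepsilon_k|\quad\text{for infinitely many }k.\tag{5.7}$$

**Proof.** Write $z=(1+\zeta+q,\ 1+\zeta-q,\ \sigma+\eta,\ \sigma-\eta)$, so that $\varepsilon=\zeta+q$. After an invertible linear recombination, which does not affect Newton's method, the system $\Psi=0$ becomes

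$$\begin{aligned}\zeta&=\varphi'(u)v, & u(1+\zeta)+vq&=\mu, & \sigma+2v\eta&=\mu,\\ q&=v-2\eta+\varphi(u),\quad & v(1+\zeta)+uq&=0,\quad & \eta+2v\sigma&=0.\end{aligned}\tag{5.8}$$

Thus $\dot u(0)=\dot\sigma(0)=1$, and the other four derivatives vanish. On the central path, the second row gives $v=\mathcal O(\mu|q|)$, $\eta=\mathcal O(\mu|v|)$ and $q=\varphi(u)(1+\mathcal O(\mu))$. Since $\zeta=\mathcal O(\mu|v|)$, the contact order is $r$.

We next find the asymptotic form of $\xi=(v,q)^T$. Put $\epsilon=\mu_{k-1}$ and $\delta=\min(\tau-1,2/\tau-1)$, and suppose that

$$w_k=\epsilon\dot w(0)+\mathcal O(\epsilon^{1+\delta}).\tag{5.9}$$

By (4.3), this holds uniformly on $\mathcal B(\rho)$ for $k>k_0$. Mark the next iterate, which is $\mathcal O(\epsilon^\tau)$, by a plus sign. Four of the Newton equations are

$$\begin{aligned}\zeta^+&=\varphi'(u)v^++\varphi''(u)(u^+-u)v,\\ q^+&=v^+-2\eta^++\varphi(u)+\varphi'(u)(u^+-u),\\ (1+\zeta)v^++uq^+&=(u-u^+)q+(\zeta-\zeta^+)v,\\ \eta^++2\sigma v^+&=2(\sigma-\sigma^+)v.\end{aligned}$$

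The last two give $v^+=\epsilon q$ and $\eta^+=2\epsilon v$, up to errors $\mathcal O(\epsilon^{1+\delta}\|\xi\|+\epsilon\|\xi^+\|)$. Substituting in the second equation and absorbing the term $\epsilon\|\xi^+\|$, we obtain

$$\xi^+=2\epsilon Q\xi+\mathcal O(\epsilon^{1+\delta}\|\xi\|+\epsilon^r),\qquad Q=\frac12\begin{bmatrix}0&1\\-4&1\end{bmatrix},\tag{5.10}$$

where $\epsilon^\infty=0$. The first equation gives $\zeta^+=\mathcal O(\epsilon^2(\|\xi\|+\|\xi^+\|))$.

The eigenvalues of $Q$ are $\exp(\pm\mathrm i\theta)$ with $2\cos\theta=\frac12$. Since $\frac12$ is not an algebraic integer, $\theta/\pi$ is irrational. Thus $Q$ is similar to an irrational rotation.

Let $\Pi_0=1$, $\Pi_{k+1}=2\mu_{k-1}\Pi_k$ and $\hat\xi_k=Q^{-k}\xi_k/\Pi_k$. For finite $r$, the hypothesis on $\tau$ means that $\mu_k^{r-1}\le\mu_{k-1}^r$. The ratio $\mu_{k-1}^r/\Pi_{k+1}$ is therefore at least halved at each step, and it starts from $\frac12\mu_{-1}^{r-1}\le\mu_{-1}^2$. Hence (5.10) yields

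$$\|\hat\xi_{k+1}-\hat\xi_k\|=\mathcal O\big(\mu_{k-1}^\delta\|\hat\xi_k\|+2^{-k}\mu_{-1}^2\big).\tag{5.11}$$

It follows that $\hat\xi_k$ converges uniformly on $\mathcal B(\rho)$ to a holomorphic map $\hat\xi$. By the bound on $\zeta^+$, we have, uniformly in $w_0$,

$$\varepsilon_k/\Pi_k=(0,1)\,Q^k\hat\xi(w_0)+o(1).\tag{5.12}$$

Consider the two starting points obtained from $\mu_{-1}\dot w(0)$ by adding $\mu_0$ to $v$ or to $q$. For these, (5.9) holds for all $k\ge0$, with constants independent of $\mu_0$. Then (5.11) gives $\hat\xi=\xi_0+o(\mu_0)$ as $\mu_0\to0$. For small $\mu_0$, the map $\hat\xi$ thus takes two linearly independent values. By analyticity, it does so on every real open subset of $\mathcal B(\rho)$.

Let $O$ be a real open ball in $\mathcal B(\rho)$. After replacing it by a smaller ball, we may assume that $\|\hat\xi\|$ is bounded away from zero on $O$. Choose $w',w''\in O$ with linearly independent images under $\hat\xi$. The row vectors $(0,1)Q^k$ accumulate at every point of an ellipse centered at the origin. By (5.12), $\varepsilon_k(w')$ and $\varepsilon_k(w'')$ therefore have opposite signs for infinitely many $k$. For each such $k$, the function $\varepsilon_k$ has a zero in $O$.

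The rows $(0,1)$ and $(0,1)Q$ are independent, so (5.12) also shows that $\varepsilon_k$ and $\varepsilon_{k+1}$ have no common zero in $O$ for large $k$. Hence, for each positive integer $M$, the open set

$$\{w_0\ \text{real}\mid|\varepsilon_{k+1}|>M|\varepsilon_k|\text{ for some }k\ge M\}$$

is dense. Property (5.7) holds on the intersection of these sets. □

**Remark 5.1.** A residual set is dense, by Baire's theorem. In view of Remark 4.1, the behavior (5.7) occurs in runs that start arbitrarily close to the central path and in which every full step is strictly feasible. ■

## 6 Local convergence from almost every starting point

In this section **AS1**–**AS3** hold, and $\tau\in(1,2)$ and $\kappa>0$ are arbitrary. We first define a candidate exponent for each component. We then show that it describes the largest error over a ball of starting points, and finally that almost every starting point attains it. All constants, and all smallness conditions on $\mu_0$, are independent of the iteration indices.

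### 6.1 A valuation attached to the iteration

Let $K$ be the field of quotients of finite complex linear combinations of real powers of $\mu$. Its elements are regarded as functions of small $\mu>0$. For a nonzero polynomial $g(w;\mu)\in K[w]$, there is a unique real number $\nu_0(g)$ such that

$$\mu^{-\nu_0(g)}g(\mu^{1/2}w;\mu)$$

converges uniformly on $\mathcal B(1)$ to a nonzero polynomial as $\mu\to0$. The same holds for the nonzero elements of the ring

$$\mathcal R=\{g/(1+g')\mid g,g'\in K[w],\ \nu_0(g')>0\},$$

where $\nu_0(0)=\infty$. Clearly

$$\nu_0(gg')=\nu_0(g)+\nu_0(g'),\qquad\nu_0(g+g')\ge\min(\nu_0(g),\nu_0(g')).\tag{6.1}$$

The ring $\mathcal R$ is closed under differentiation in $w$. By **AS3** and Cramer's rule, it contains the coordinates of $\Phi$. Define

$$g^{(1)}(w;\mu)=g\big(\Phi(w,\mu);\kappa\mu^\tau\big).$$

For $g\in K[w]$, (4.2) gives $\nu_0(g^{(1)})\ge\tau\nu_0(g)$. Admissible denominators are therefore sent to units, and $g\mapsto g^{(1)}$ is an endomorphism of $\mathcal R$ satisfying the same inequality. It restricts to an automorphism of $K$. Let $g^{(J)}$ be its $J$-th iterate, and put

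$$\nu_J(g)=\tau^{-J}\nu_0(g^{(J)}),\qquad\nu(g)=\lim_{J\to\infty}\nu_J(g)\in(-\infty,\infty].$$

The limit exists because $\nu_J(g)$ is nondecreasing in $J$. The function $\nu$ satisfies (6.1), and $\nu(g^{(1)})=\tau\nu(g)$.

Write $g_k=g(\cdot\,;\mu_k)$. For fixed $g$ and $J$, and all $k\ge J$, the definitions give

$$\sup_{\mathcal B_{k-J}}|g_k\circ\Phi_{k-J,k}|=\Theta\big(\mu_k^{\nu_J(g)}\big),\tag{6.2}$$

where $\mu_k^\infty=0$. The same estimate holds on $\frac14\mathcal B_{k-J}$.

The functions with $\nu=\infty$ define a variety that the iterates approach faster than any power of $\mu_k$. The next lemma says that the iteration is nondegenerate along this variety.

**Lemma 6** *After the coordinates of $\mathbb C^N$ are reordered, there are $d\in\{0,\dots,N\}$ and a vector $P=(P_{d+1},\dots,P_N)$ of elements of $K[w]$, with coefficients bounded as $\mu\to0$, that have the following properties. Here $\pi$ is the projection on the first $d$ coordinates.*

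*(i) Each $\nu(P_i)$ is infinite, while $\nu$ is finite on*

$$S=\det\nabla_w(\pi,P)\qquad\text{and}\qquad\Delta=\det\nabla_w(\pi\Phi,P).$$

*(ii) There is $C_1>0$ such that, for every $L\ge1$, some $d\times d$ minor of $\nabla(\pi G_L)$, regarded as an element of $\mathcal R$ with $\mu=\mu_0$, has $\nu_0\le C_1\tau^L$.*

Empty determinants are taken to be one.

**Proof.** The set $\mathfrak p=\{g\in\mathcal R\mid\nu(g)=\infty\}$ is a prime ideal. Let $\mathbb K$ be the field of fractions of $\mathcal R/\mathfrak p$, to which $\nu$ extends as a valuation. Since $g^{(1)}\in\mathfrak p$ if and only if $g\in\mathfrak p$, the map $g\mapsto g^{(1)}$ induces an embedding of $\mathbb K$ into itself.

The coordinate functions $X_1,\dots,X_N$ generate $\mathbb K$ over $K$. Reorder them so that the first $d$ form a transcendence basis. For $i>d$, let $P_i$ be a nonzero element of $\mathfrak p\cap K[X_1,\dots,X_d,X_i]$ of least degree in $X_i$, scaled to have bounded coefficients. This degree is positive, and $\partial P_i/\partial X_i\notin\mathfrak p$ by minimality. The product of these derivatives is $S$, so $\nu(S)<\infty$.

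Define $[Z\ \ Z']=\pi\nabla_w\Phi\,[\nabla_w(\pi,P)]^{-1}$, with $Z$ of size $d\times d$. Then

$$\pi\nabla_w\Phi=Z\pi+Z'\nabla_wP,\qquad\det Z=\Delta/S.\tag{6.3}$$

These identities hold in $\mathbb K$, and they hold numerically wherever $S\ne0$.

In characteristic zero, elements of $\mathbb K$ form a transcendence basis over $K$ if and only if their differentials form a basis of the space of Kähler differentials of $\mathbb K$ over $K$ [6, Theorem 16.14]. Let $\varpi=\mathrm dX_1\wedge\dots\wedge\mathrm dX_d$. The elements $X_1^{(1)},\dots,X_d^{(1)}$ are algebraically independent over $K$, because our embedding maps $K$ onto itself. Hence $\mathrm dX_1^{(1)}\wedge\dots\wedge\mathrm dX_d^{(1)}\ne0$. Since $\mathrm dP_i=0$, this form equals $(\Delta/S)\varpi$ by (6.3). This proves (i).

Iterating the embedding gives

$$\mathrm dX_1^{(L)}\wedge\dots\wedge\mathrm dX_d^{(L)}=\prod_{l<L}(\Delta/S)^{(l)}\,\varpi.$$

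The left-hand side also equals $\sum_IM^I\mathrm dX_I$, where $I$ runs over the sets of $d$ columns and $M^I$ is the corresponding minor of $\nabla(\pi G_L)$. Write $\mathrm dX_I=T_I\varpi$, with $T_I\in\mathbb K$ independent of $L$. By (6.1), some $I$ satisfies

$$\nu(M^I)+\nu(T_I)\le\nu(\Delta/S)\,\frac{\tau^L-1}{\tau-1}.$$

Since $\nu_0\le\nu$, this proves (ii). □

### 6.2 The largest error over a ball of starting points

Let $\Gamma$ be a nonzero constant multiple of $S\Delta$ such that $|\Gamma_k|\le1$ and $\|\nabla\Gamma_k\|\le1$ on $\mathcal B(\rho)$ for all $k$. Let $\mathcal G$ consist of $\Gamma$ and of those component errors $h$ for which $\nu(h)<\infty$. Set

$$\gamma=1+\max\Big(C_1,\max_{g\in\mathcal G}\nu(g)\Big),\qquad\gamma_1=3(\gamma+1),\qquad\gamma_2=\frac{\gamma_1+1}{\tau-1},\qquad\Lambda=4\gamma_2+6.$$

Fix $L\ge1$ such that $\nu_L(P_i)>2\Lambda$ for all $i$. By (6.2), for small $\mu_0$,

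$$\|P(\Phi_{l-L,l}(w);\mu_l)\|\le\mu_l^{2\Lambda}\qquad(l\ge L,\ w\in\mathcal B_{l-L}).\tag{6.4}$$

Let $I$ be the set of columns supplied by Lemma 6 (ii) for this $L$. Let $Y_l$ consist of the columns $I$ of $\nabla G_l$, and put $M_l=\det(\pi Y_l)$. By Lemma 2, $\|Y_l\|\le1$.

For $g\in\mathcal G$ and $j\le k$, define

$$E_{j,k}(g)=-\log\sup_{\mathcal B_j}|g_k\circ\Phi_{j,k}|,\qquad E_k^*(g)=-\log\sup_{\frac14\mathcal B_0}|g_k\circ G_k|.$$

By (4.2), $E_k^*\ge E_{0,k}\ge E_{1,k}\ge\dots\ge E_{k,k}\ge0$. Estimate (6.2) determines $E_{j,k}$ when $k-j$ is fixed, and our task is to carry this information back to $E_k^*$. We do so by proving inductively that

$$E_k^*(\Gamma)\le\gamma\ell_k\qquad\text{and}\qquad E_k^*(\Gamma)-E_{0,k}(\Gamma)\le\frac{\epsilon_0\ell_k}{(k+1)^2}.\tag{H$_k$}$$

Here $\epsilon_0>0$ is chosen so that $C_N\epsilon_0\sum_{l\ge0}(l+1)^{-2}$ is at most a quarter of the volume of $\mathcal B(1/8)$.

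The first step is to find a small ball of starting points whose orbits stay away from degeneracy.

**Lemma 7** *Let $\mu_0$ be small enough, let $k>L$, and suppose that $(\mathrm H_l)$ holds for all $l<k$. There is a ball $U\subset\frac14\mathcal B_0$ of radius $\mu_0^{1/2}/\ell_k$ on which*

$$|\Gamma_l\circ G_l|\ge\mu_l^{\gamma_1}\quad(0\le l<k),\qquad|M_l|\ge\mu_l^{\gamma_2}\quad(L\le l<k).\tag{6.5}$$

**Proof.** To select $U$, rescale $\mathcal B_0$ to the unit ball. Apply Lemma 1 (i) and Markov's inequality to $\log|\Gamma_l\circ G_l|+E_{0,l}(\Gamma)$. By $(\mathrm H_l)$, we have $|\Gamma_l\circ G_l|\ge\mu_l^{\gamma+1}$ on $\mathcal B(1/2)$ outside a set of volume at most $C_N\epsilon_0/(l+1)^2$.

By Lemma 6 (ii), the suprema of $|M_L|$ on $\mathcal B(1)$ and on $\mathcal B(1/4)$ exceed $\mu_L^\gamma$, and their ratio is bounded as $\mu_0\to0$. The same argument gives $|M_L|\ge\mu_L^{\gamma+1}$ outside a set of volume $\mathcal O(1/\ell_L)$. All these inequalities thus hold together on at least half of $\mathcal B(1/8)$.

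Let $F=M_L\prod_{l<k}\Gamma_l\circ G_l$. Then $|F|\le1$, and $-\log|F|=\mathcal O(\ell_k)$ on the set just found. By Lemma 1 (ii), the points of $\mathcal B(1/8)$ within $2/\ell_k$ of a zero of $F$ have volume $\mathcal O(1/\ell_k)$. We can therefore choose a point $u$ that satisfies all the inequalities and such that $F$ has no zero in $\mathcal B(u,2/\ell_k)$.

On this ball, minus the logarithm of the modulus of each factor of $F$ is nonnegative and pluriharmonic. By Harnack's inequality on complex lines, its values on $U=\mathcal B(u,1/\ell_k)$ are at most three times its value at $u$. This gives the first part of (6.5), and also $|M_L|\ge\mu_L^{\gamma_1}\ge\mu_L^{\gamma_2}$.

We now undo the scaling and let $L\le l<k-1$. By (6.3), evaluated at $G_l$ with $\mu=\mu_l$,

$$\pi Y_{l+1}=Z\pi Y_l+Z'\nabla_wP\,Y_l.$$

On $U$, both $|S|$ and $|\Delta|$ are bounded above and are $\Omega(\mu_l^{\gamma_1})$. Hence $\|Z'\|=\mathcal O(\mu_l^{-\gamma_1})$. The function $P(G_l(\cdot);\mu_l)$ is bounded by $\mu_l^{2\Lambda}$ on $\mathcal B_0$, by (6.4), so Cauchy's estimate gives $\|\nabla_wP\,Y_l\|\le\mu_l^{2\Lambda-1}$ on $U$. Since $\|\pi Y_{l+1}\|\le1$, taking determinants yields

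$$M_{l+1}=(\Delta/S)M_l+\mathcal O(\mu_l^{2\Lambda-1-\gamma_1}).$$

If $|M_l|\ge\mu_l^{\gamma_2}$, it follows that $|M_{l+1}|=\Omega(\mu_l^{\gamma_1+\gamma_2})$. For small $\mu_0$ this exceeds $\mu_{l+1}^{\gamma_2}$, which is $\Theta(\mu_l^{\gamma_1+\gamma_2+1})$. Induction on $l$ completes the proof. □

The image $G_j(U)$ may be extremely thin, and need not contain any ball. Nevertheless, all orbits that start from a suitable ball at index $j$ are shadowed by orbits from $U$.

**Lemma 8** *Under the assumptions of Lemma 7, let $u$ be the center of $U$ and let $k/2\le j\le k-1-L$. If $\|q-G_j(u)\|\le\mu_{j+L}^\Lambda$, then $\Phi_{j,k}(q)$ lies within $\mu_k^{\Lambda/2}$ of $G_k(U)$.*

**Proof.** For small $\mu_0$ we have $\ell_k\le\ell_j^2$, so the radius of $U$ is at least $\mu_j$. Also $q\in\mathcal B_j$, by (4.2). Put $q_l=\Phi_{j,l}(q)$. For $l=j+L,\dots,k-1$, we construct points $u_l\in U$ such that

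$$\|q_l-G_l(u_l)\|\le\mu_l^\Lambda.\tag{6.6}$$

By Lemma 2, we may take $u_{j+L}=u$.

Suppose that $u_{l-1}$ has been found. Since $\mu_{l-1}^2\le\mu_l$, Lemma 2 gives

$$\|q_l-G_l(u_{l-1})\|\le\mu_{l-1}^\Lambda\le\mu_l^{2\gamma_2+3}.$$

Regard $\pi G_l$ as a function of the coordinates in $I$ alone. Its first and second derivatives are uniformly bounded, by Cauchy's estimates on $\mathcal B(\rho)$, and its Jacobian determinant is $M_l$. By (6.5) and Lemma 1 (v), there is $u_l$ with

$$\pi G_l(u_l)=\pi q_l,\qquad\|u_l-u_{l-1}\|\le\mu_l^{\gamma_2+2}.$$

These displacements sum to less than $\mu_j$, so $u_l\in U$.

We now have $\|q_l-G_l(u_l)\|\le2\mu_l^{\gamma_2+2}$, which is much smaller than $\mu_l^{\gamma_1}$. We may thus apply Lemma 1 (v) to the map $(\pi,P(\cdot\,;\mu_l))$ at $G_l(u_l)$, where its Jacobian determinant has modulus $\Omega(\mu_l^{\gamma_1})$. The points $q_l$ and $G_l(u_l)$ have the same projection, and $\|P\|\le\mu_l^{2\Lambda}$ at both, by (6.4). Their distance is therefore $\mathcal O(\mu_l^{2\Lambda-\gamma_1})$, which proves (6.6).

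One further step gives $\|q_k-G_k(u_{k-1})\|\le\mu_{k-1}^\Lambda\le\mu_k^{\Lambda/2}$. □

We can now close the induction.

**Lemma 9** *There are $\lambda\in(0,1)$ and $k_1$ such that, if $\mu_0$ is small enough, then*

$$0\le E_k^*(g)-E_{j,k}(g)\le\log2+\Lambda\lambda^{k-1-L-j}\ell_k\tag{6.7}$$

*for all $g\in\mathcal G$, $k\ge k_1$ and $k/2\le j\le k-1-L$.*

**Proof.** Since $\tau<2$, we may choose $\delta\in(0,1/\tau-1/2)$. Put $\gamma_3=\Lambda\tau^L+1$ and $\lambda=1-\delta/(2\gamma_3)$. Choose $J>L$ with $\Lambda\lambda^{J-1-L}\le\frac14$. Then choose $k_1\ge2J$ such that

$$\theta_k\stackrel{\rm def}{=}2\tau^{-k}+\Lambda\lambda^{k/2-2-L}\le\frac{\epsilon_0}{(k+1)^2}\qquad(k\ge k_1).\tag{6.8}$$

None of these constants depends on $\mu_0$.

For each $k<k_1$, (6.2) shows that $E_k^*(\Gamma)$ and $E_{0,k}(\Gamma)$ both equal $\nu_k(\Gamma)\ell_k+\mathcal O(1)$ as $\mu_0\to0$. Hence $(\mathrm H_k)$ holds for all $k<k_1$ when $\mu_0$ is small.

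Let $k\ge k_1$, assume $(\mathrm H_l)$ for all $l<k$, and fix $g\in\mathcal G$. Define

$$\tilde E=-\log\big(\exp(-E_k^*(g))+\mu_k^{\Lambda/2}\big)\le\Lambda\ell_k.$$

For $k/2\le j\le k-1-L$, consider $F=g_k\circ\Phi_{j,k}$ on the three balls centered at $G_j(u)$ with radii

$$\eta_1=\mu_j^{\gamma_3},\qquad\eta_2=2\mu_j^{1/2+\delta},\qquad\eta_3=\tfrac12\mu_j^{1/2}.$$

- On the first ball, $|F|\le\exp(-\tilde E)$. This follows from Lemma 8, since $\eta_1\le\mu_{j+L}^\Lambda$ and $g_k$ has Lipschitz constant at most one.
- The second ball contains $\Phi(\mathcal B_{j-1},\mu_{j-1})$, by (4.2) and the inequality $2C_0\mu_{j-1}\le\mu_j^{1/2+\delta}$. The supremum of $|F|$ on it is thus at least $\exp(-E_{j-1,k})$.
- The third ball lies in $\mathcal B_j$, so $|F|\le\exp(-E_{j,k})$ on it.

For small $\mu_0$ we have $\log(\eta_3/\eta_2)/\log(\eta_3/\eta_1)\ge1-\lambda$. Lemma 1 (iv) then gives $E_{j-1,k}\ge(1-\lambda)\tilde E+\lambda E_{j,k}$, that is,

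$$\tilde E-E_{j-1,k}\le\lambda(\tilde E-E_{j,k}).$$

Iterating downwards from $j=k-1-L$, where $E_{j,k}\ge0$, we obtain

$$\tilde E-E_{j,k}\le\Lambda\lambda^{k-1-L-j}\ell_k\qquad(k/2\le j\le k-1-L).\tag{6.9}$$

Take $j=k-J$. By (6.2), $E_{k-J,k}\le(\nu(g)+\frac14)\ell_k$ for small $\mu_0$, so (6.9) gives $\tilde E\le(\gamma-\frac12)\ell_k$. Since $\Lambda/2\ge\gamma$, the term $\mu_k^{\Lambda/2}$ is at most half of $\exp(-\tilde E)$. Therefore

$$E_k^*(g)\le\tilde E+\log2\le\gamma\ell_k.$$

Together with (6.9), this proves (6.7) at index $k$. For $j=\lceil k/2\rceil$, it yields

$$E_k^*(g)-E_{0,k}(g)\le E_k^*(g)-E_{\lceil k/2\rceil,k}(g)\le\theta_k\ell_k.\tag{6.10}$$

Taking $g=\Gamma$ and using (6.8) establishes $(\mathrm H_k)$, and the induction is complete. □

### 6.3 The rate for almost every starting point

**Theorem 10** *Under* **AS1**–**AS3***, let $\tau\in(1,2)$ and $\kappa>0$. There are exponents $\alpha_i\in[1,\infty]$, one for each component, such that the following hold for every small enough $\mu_0$.*

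*(i) If $\alpha_i<\infty$, then for almost every starting point of Algorithm 4.1,*

$$\lim_{k\to\infty}\frac{\log|[w_{k+1}-w^*]_i|}{\log\mu_k}=\alpha_i,\tag{6.11}$$

*and the $i$-th component converges with Q-order $\tau$.*

*(ii) If $\alpha_i=\infty$, then $[w_k-w^*]_i=\mathcal O(\mu_k^\beta)$ for every $\beta$ and every starting point.*

*(iii) The inequality $\alpha_i\le r_i$ holds for every $\kappa$ if $\tau$ is transcendental, and for all but countably many $\kappa$ if $\tau$ is algebraic.*

*In particular, outside a countable set of pairs $(\tau,\kappa)$, which may depend on the problem, all components that are not constant along the central path converge with Q-order $\tau$ from almost every starting point.*

**Proof.** Let $h$ be the $i$-th error and put $\alpha_i=\tau\nu(h)$. By (4.2), $\alpha_i\ge\tau\nu_1(h)\ge1$. Part (ii) follows from (6.2), since $w_{k-J}\in\mathcal B_{k-J}$ for large $k$, by Lemma 2.

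For (i), fix $J>L$, take $j=k-J$ in (6.7) and let $k\to\infty$. By (6.2), every limit point of $E_k^*(h)/\ell_k$ lies between $\nu_J(h)$ and $\nu_J(h)+\Lambda\lambda^{J-1-L}$. Letting $J\to\infty$ shows that $E_k^*(h)/\ell_k\to\nu(h)$. By (6.10), $E_{\lceil k/2\rceil,k}(h)/\ell_k$ has the same limit.

Consider the plurisubharmonic functions

$$\phi_k=\frac{\log|h\circ G_k|+E_{\lceil k/2\rceil,k}(h)}{\ell_k}.$$

For large $k$, Lemma 2 shows that $G_{\lceil k/2\rceil}$ maps $\mathcal B(\rho)$ into $\mathcal B_{\lceil k/2\rceil}$. Thus $\phi_k\le0$ on all of $\mathcal B(\rho)$. By (6.10), the supremum of $\phi_k$ on $\frac14\mathcal B_0$ is at least $-\theta_k$. Since $\sum_k\theta_k<\infty$, Lemma 1 (i) shows that a tail of $\sum_k\phi_k$ is integrable on $\frac12\mathcal B_0$. By Lemma 1 (iii), this tail converges at almost every real point of $\mathcal B(\rho)$.

At such a point $\phi_k\to0$, so $\log|h(w_k)|/\log\mu_k\to\nu(h)$. Since $\ell_{k+1}/\ell_k\to\tau$ and $0<\nu(h)<\infty$, this gives both (6.11) and the Q-order.

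For (iii), let $r=r_i<\infty$ and $2^J>r$. Adding the two identities (5.3) gives $\sum_{|a|=r}\chi_a=\chi\ne0$. Hence, for some weight $\beta\le r$, the coefficients $\chi_a$ of degree $r$ and weight $\beta$ have a nonzero sum. The quantity $D_{\beta,J}$ in (5.1) is then a nonzero polynomial in $\bar\mu$. If $\tau$ is transcendental, distinct multi-indices have distinct weights, and this polynomial is a monomial. Otherwise we exclude its finitely many positive roots. Over all $J$, this excludes countably many values of $\kappa$.

For the remaining $\kappa$, (5.1) shows that, as $\mu_0\to0$,

$$|h(G_{J+1}(0))|=|h(W_J(\mu_J,\dots,\mu_0))|=\Omega(\mu_J^r).$$

By (6.2), $\tau\nu_{J+1}(h)\le r$ for all large $J$. Hence $\alpha_i\le r$. □

**Remark 6.1.** In the setting of Theorem 5, (5.12) shows that $\alpha_i=1/(\tau-1)$ for the first multiplier. That multiplier therefore has Q-order $\tau$ on a set of starting points of full measure, while its error increases infinitely often on a residual set. ■

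## 7 An application

Our results bear on the choice of the exponent in (1.2). A larger $\tau$ gives a higher order of convergence, but narrows the class of components for which that order is guaranteed from every starting point.

For instance, the rule of Wächter and Biegler [15] corresponds asymptotically to $\tau=3/2$ and $\kappa=1$. With these values in Algorithm 4.1, Theorem 4 covers all components of contact order one or two. Contact order three lies exactly on the threshold, and Theorem 5 shows that it can fail. Any prescribed finite range of contact orders can be covered by lowering the exponent.

**Corollary 11** *Under* **AS1**–**AS2***, let $\bar r\ge2$ be an integer, let $\tau=1+1/\bar r$, and let $\mu_0$ be small enough. From every starting point of Algorithm 4.1, each component with $r_i\le\bar r$ converges with Q-order $\tau$, is eventually monotone, and satisfies*

$$\lim_{k\to\infty}\frac{[w_k-w_{k+1}]_i}{[w_k-w^*]_i}=1.\tag{7.1}$$

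**Proof.** The exponent $\tau$ is rational, and $1/\tau+1/r_i\ge\bar r/(\bar r+1)+1/\bar r>1$. Theorem 4 thus applies, and the assertions follow from (5.4). □

By (7.1), the Newton step gives an asymptotically exact estimate of the error in each such variable or multiplier, including its sign. This remains true when that error is far smaller than $\|w_k-w^*\|$. For polynomial data, Theorem 10 gives (7.1) from almost every starting point for every component with $\alpha_i<\infty$, whatever the value of $\tau\in(1,2)$.

## 8 Conclusion

We have examined the components that the tangent argument of [10] leaves undecided. For analytic data, and apart from the discrete sets $\mathcal E_r$, the inequality $1/\tau+1/r>1$ is exactly the condition under which contact order $r$ guarantees Q-superlinear convergence for all problems, all $\kappa$ and all nearby starting points. For polynomial data, and apart from countably many barrier rules, the starting points that cause failure in a component of finite contact order form a null set.

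Several questions remain open. We have not determined whether the exceptional parameters in Theorems 4 and 10 can be removed. The proof of Theorem 10 uses polynomial data in §6.1, and we do not know whether analyticity would suffice. No Q-rate is claimed for components with $\alpha_i=\infty$, whose errors decay faster than every power of $\mu_k$. Finally, we have assumed exact Newton steps and the fixed rule (1.2). Inexact steps [2], the variable exponents allowed in [10] and higher-order extrapolation [12] are not covered.

## References

[1] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Mathematical Programming, 115 (2008), pp. 199–222.

[2] P. Armand, J. Benoist, and J.-P. Dussault, *Local path-following property of inexact interior methods in nonlinear programming*, Computational Optimization and Applications, 52 (2012), pp. 209–238.

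[3] R. H. Byrd, G. Liu, and J. Nocedal, *On the local behavior of an interior point method for nonlinear programming*, in Numerical Analysis 1997, D. Griffiths and D. Higham, eds., Addison Wesley Longman, 1997, pp. 37–56.

[4] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, Grenoble, 2012.

[5] R. Dujardin, C. Favre, and M. Ruggiero, *Polynomial skew products with small relative degree*, arXiv:2507.09197, 2025.

[6] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

[7] C. Favre and M. Jonsson, *Eigenvaluations*, Annales Scientifiques de l'École Normale Supérieure, 40 (2007), pp. 309–349.

[8] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, J. Wiley and Sons, 1968.

[9] W. Gignac and M. Ruggiero, *Growth of attraction rates for iterates of a superattracting germ in dimension two*, Indiana University Mathematics Journal, 63 (2014), pp. 1195–1234.

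[10] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM Journal on Optimization, 11 (2001), pp. 974–1002. Our references are to the report dated April 26, 2000.

[11] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Componentwise fast convergence in the solution of full-rank systems of nonlinear equations*, Mathematical Programming, 92 (2002), pp. 481–508.

[12] P. Heeman and A. Forsgren, *On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming*, arXiv:2507.01866, 2025.

[13] M. Obara, T. Okuno, and A. Takeda, *Local near-quadratic convergence of Riemannian interior point methods*, arXiv:2505.19724, 2025.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] A. Wächter and L. T. Biegler, *On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming*, Mathematical Programming, 106 (2006), pp. 25–57.
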